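# The parallel complexity of incomplete classification using monotone systems

Claude

*Autonomous unpublished manuscript*

The minimal cores of a monotone system on $N$ objects are sought by querying its association function in rounds, with no charge for other computation. The number of rounds is shown to be governed by a given bound $a$ on the number of unclassified objects. With $Q\ge N^{10}$ queries per round it equals $N/k$, where $k\le N$ is the largest integer with $\binom{k+a}{a}\le Q$, up to a constant factor, a polynomial change in $Q$, and an additive term $O(\log N)$. For polynomial $Q$ and unrestricted systems, $\Omega(N)$ rounds are necessary even with randomization. A classification known to be complete is found in $O(\log N)$ rounds, whereas testing completeness with polynomial $Q$ takes $\Omega(N)$.

## 1. Introduction

An incomplete classification divides part of a set of objects into disjoint classes and leaves the remaining, atypical objects unassigned. Zaks and Muchnik [1] obtained such classifications as the minimal cores of a monotone system, a notion due to Mullat [2]. From each starting object they build a determining order by repeatedly adding the object closest to those already taken. The same greedy step underlies the algorithms of [3, 4] and the iteration for the least fixed point of a monotone map. For $N$ objects it is repeated about $N$ times, and each repetition waits for the preceding one. The parallel algorithm of Vepakomma, Kempner, and Raskar [5] distributes the work within the steps but keeps their number linear in $N$.

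Such chains of steps can sometimes be shortened. With polynomially many oracle queries per round, the $N$ greedy steps that construct a maximal independent set can be replaced by $O(\sqrt N)$ rounds [6]. For submodular minimization, a polynomial lower bound on the number of rounds was proved in [7] and raised to $\Omega(N/\log N)$ in [8]. The construction in [8] spends about $\log N$ elements on each round, so it cannot give a linear bound. For monotone systems, the closest results known to us are the P-completeness of degree peeling [9] and a linear bound on the number of sequential queries needed to find a fixed point on the Boolean cube [10]. Neither decides how many rounds of queries are needed.

We determine this number as a function of the incompleteness of the classification, with the accuracy stated in Theorem 3. Suppose that a sufficiently large polynomial number of queries is allowed per round. For unrestricted systems the answer is $\Theta(N)$, so the determining order of [1] cannot be shortened by more than a constant factor. If only polylogarithmically many objects are atypical, a new algorithm takes $o(N)$ rounds. If none is atypical, it takes $O(\log N)$. A sufficiently large constant number of atypical objects already forces polynomially many rounds.

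The lower bounds concern general association functions given by an oracle. They do not apply to the quasiflow systems of [1], whose whole matrix can be read in one round.

## 2. Statement of the problem

Let $W$ be a set of $N\ge3$ objects. A real function $\pi(i,H)$ measures the distance of an object $i\notin H$ from a nonempty set $H\subset W$. We put $\pi(i,H)=-\infty$ for $i\in H$ and assume that

$$\pi(i,H')\le\pi(i,H)\quad\text{for } H\subseteq H'. \tag{1}$$

Let $F(H)=\min_{i\notin H}\pi(i,H)$. The triple $\langle W,\pi,F\rangle$ is an I-system in the terminology of [1].

**Definition.** Let $u^*$ be the maximum of $F$ on the nonempty proper subsets of $W$. The sets attaining it are the *cores*, and the inclusion-minimal cores are the *classes*. An object belonging to no class is *atypical*. The classification is *complete* if there are no atypical objects.

For a class $C$ and a nonempty $H\subseteq C$, condition (1) gives

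$$\pi(i,H)\ge u^*\quad\text{for all } i\notin C. \tag{2}$$

If $H\ne C$, then $H$ is not a core. By (2), therefore,

$$\pi(i,H)<u^*\quad\text{for some } i\in C\setminus H. \tag{3}$$

By (2), a nonempty intersection of two classes is a core. Hence distinct classes are disjoint.

**Definition.** A *query* is a set $H$, and its answer is the vector $(\pi(i,H))_{i\in W}$. A *round* is a collection of queries, all chosen before any of them is answered. For $0\le a<N$, let $R(N,a,Q)$ be the least number of rounds of a randomized algorithm that makes at most $Q$ queries per round and, on every system with at most $a$ atypical objects, outputs all the classes with probability at least $2/3$.

The algorithm knows $a$, and computation between rounds is free. One query amounts to at most $N$ evaluations of $\pi$. The function $R$ is nondecreasing in $a$. Also $R\ge1$, since more than one complete classification is possible. Our problem is to estimate $R$. All proofs are deferred to the Appendix.

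## 3. Finding the minimal cores in few rounds

**Definition.** A family $\mathcal S$ of subsets of $\{1,\dots,N\}$ is *$(k,a)$-separating* if, for all disjoint $A,Z$ with $|A|\le k$ and $|Z|\le a$, some $S\in\mathcal S$ contains $A$ and avoids $Z$.

These are the cover-free families of [11], which are used in nonadaptive learning [12]. For $1\le k\le N$ and $0\le a<N$, a standard random construction gives such a family with

$$|\mathcal S|\le 3N^2\binom{k+a}{a}. \tag{4}$$

The following algorithm maintains a partition of $W$ into *blocks*. The blocks are distributed among *groups*, and one block in each group is its *root*. A group is *active* or *closed*. Initially, each object alone forms a block, a root, and an active group. The merging of groups follows the contraction methods of Borůvka [13] and Allamigeon [14]. The new ingredient is the estimate (5), which lets a root grow $k$ times after a single round.

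**Algorithm 1 (with threshold $u$).** Repeat the following steps while an active group exists.

**Step 1.** In each active group, let $X$ be the root and number the other blocks $1,2,\dots$ Let $X[S]$ denote the union of $X$ with the blocks whose numbers belong to $S$. In one round, query $X[S]$ for all $S\in\mathcal S$ and all active groups.

**Step 2.** In each active group, set $A=\varnothing$ and perform the following operation at most $k$ times. If $X[A]=W$, close the group and stop. Otherwise choose $i\notin X[A]$ minimizing

$$e(i)=\max\{\pi(i,X[S]):S\in\mathcal S,\ S\supseteq A\}, \tag{5}$$

and apply the first of the following rules that fits.

a) If $e(i)\ge u$, close the group and stop.

b) If $i$ lies in another group, draw an arrow to that group and stop.

c) Add the number of the block of $i$ to $A$, and record the new set $X[A]$.

At the end, merge the blocks of $X[A]$ into one block, which becomes the root.

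**Step 3.** Unite the groups connected by arrows. Each connected component contains either one group with no outgoing arrow or one directed cycle. Choose that group, or any group on the cycle. The union inherits the root and the status of the chosen group.

**Algorithm 2.**

**Step 1.** Run Algorithm 1 with $u=+\infty$.

**Step 2.** In one round, query all singletons and all recorded sets other than $W$. Let $u$ be the largest value of $F$ on these sets.

**Step 3.** Run Algorithm 1 afresh with this $u$, and output the roots.

**Theorem 1.** Let $1\le k\le N$ and $0\le a<N$. On every system with at most $a$ atypical objects, Algorithm 2 outputs exactly the classes. It uses at most $2N/k+2\log_2N+3$ rounds, with at most $3N^3\binom{k+a}{a}$ queries in each.

Once $\mathcal S$ is fixed, the algorithm is deterministic, and its running time is polynomial in $N$ and $|\mathcal S|$.

## 4. Systems with a concealed determining order

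Hiding a chain $x_1,x_2,\dots$, in which each object is attracted by the set of its predecessors, is not enough for a lower bound. Queries to large sets disclose the order of the chain. We therefore use atypical objects to suppress the answers to large queries. A given set of atypical objects can do this only for a limited time: once enough of the chain is known, that set is easily detected. We supply a fresh set for each stretch of the chain.

Fix positive integers $G,b$, put $n=N-Gb$, and fix integers $1\le s_1<\dots<s_G\le n$. Arrange $W$ uniformly at random as a sequence $x_1,\dots,x_n$ and disjoint sets $Z_1,\dots,Z_G$ of $b$ objects each. Write $C=\{x_1,\dots,x_n\}$.

**Definition.** A set $H$ is *masked* if $|H|\ge s_g$ and $H\cap Z_g\ne\varnothing$ for some $g$.

For $i\notin H$, put

$$\pi(i,H)=\begin{cases}0,& \text{if $H$ is masked, or $i$ is the first $x_j$ missing from $H$},\\ 1,&\text{otherwise}.\end{cases} \tag{6}$$

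Let $\pi'$ agree with $\pi$, except that $\pi'(i,C)=0$ for all $i\notin C$.

Both functions satisfy (1), because supersets of masked sets are masked and every proper superset of $C$ is masked. Under $\pi$, the only core is $C$, we have $u^*=1$, and $Gb$ objects are atypical. Under $\pi'$, the function $F$ vanishes identically, so the singletons form a complete classification. We shall show that these two systems are hard to distinguish.

**Theorem 2.** Let $1\le a<N$, $Q\ge1$, and $\lambda=\ln(4NQ)$. Then

$$R(N,a,Q)\ge\frac{Ne^{-\lambda/a}}{64\lambda}\qquad\text{if } a\le32\lambda, \tag{7}$$

$$R(N,a,Q)\ge\frac{N\ln(a/\lambda)}{640\lambda}\qquad\text{if } a\ge32\lambda. \tag{8}$$

**Corollary 1.** With polynomially many queries per round and success probability $2/3$, each of the following tasks requires $\Omega(N)$ rounds:

a) deciding whether the classification of an unrestricted I-system is complete;

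b) finding $u^*$, or any one core, even if $\pi$ takes only the values $0$ and $1$;

c) finding a core of an S-system [1, 2], that is, a nonempty $H$ maximizing $\min_{i\in H}\sigma(i,H)$ for an oracle $\sigma$ nondecreasing in $H$;

d) finding the least fixed point of a monotone map $f:2^W\to2^W$ given by an oracle.

In each case $O(N)$ rounds suffice by the usual greedy or iterative method.

## 5. The number of rounds and the number of atypical objects

Let $k(a,Q)$ be the largest integer $k\le N$ such that $\binom{k+a}{a}\le Q$. Theorems 1 and 2 identify this quantity as the attainable speedup.

**Theorem 3.** For $0\le a<N$ and $Q\ge N^{10}$,

$$\frac{N}{640\,k(a,Q^{46})}\ \le\ R(N,a,Q)\ \le\ \frac{2N}{k(a,Q^{1/2})}+2\log_2N+3. \tag{9}$$

**Corollary 2.** Fix an integer $d\ge10$, and let $Q=N^d$. As $N\to\infty$, the following estimates hold.

a) For fixed $a\ge1$,
$$R=\Omega\!\left(N^{1-(d+1)/a}/\log N\right),\qquad R=O\!\left(N^{1-(d-3)/a}+\log N\right).$$

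b) For $\log_2N\le a<N$,
$$R=\Theta\!\left(\frac{N}{\log N}\,\log\frac{2a}{\log_2N}\right).$$

c) In particular, $R=\Theta(N)$ whenever $a\ge N^\varepsilon$ for a fixed $\varepsilon>0$.

Thus logarithmically many rounds suffice for $a\le d-3$, while polynomially many are necessary for every fixed $a\ge d+2$.

## 6. Complete classifications

Zaks and Muchnik showed that the classification of a symmetric quasiflow system is complete and can be read from a minimal tree. Completeness alone is enough for a Borůvka-type algorithm to work, with no symmetry or pairwise structure.

**Theorem 4.** Let $Q\ge2N$ and $B=\lceil\log_2(4N^3Q)\rceil$. Then

$$\lfloor\log_B(N/2)\rfloor\ \le\ R(N,0,Q)\ \le\ 2\log_2N+3.$$

The upper bound is attained deterministically with fewer than $6N$ queries in all.

**Remarks.**

1. For polynomial $Q$, the lower bound is $\Omega(\log N/\log\log N)$. The additive term in (9) is therefore necessary up to a factor $O(\log\log N)$. We do not close this gap or the gap between the exponents in Corollary 2a.
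2. The assumption of completeness cannot be checked quickly, by Corollary 1a. Establishing that a complete classification exists is exponentially slower than finding one that is known to exist.

## APPENDIX

**Proof of (4).** Form a random set by including each point independently with probability $p=k/(k+a)$. The largest of the $k+a+1\le2N$ probabilities of the binomial distribution with parameters $k+a,p$ occurs at $k$. A given admissible pair $A,Z$ is therefore separated with probability at least

$$p^k(1-p)^a\ge\left(2N\binom{k+a}{a}\right)^{-1},$$

where $0^0=1$. There are at most $3^N$ pairs. If $3N^2\binom{k+a}{a}$ sets are drawn independently, some pair remains unseparated with probability at most $3^Ne^{-3N/2}<1$. ■

**Proof of Theorem 1.** Call one execution of Steps 1–3 of Algorithm 1 a stage.

*1. Rounds and queries.* In a stage, every active group closes, draws an arrow, or adds $k$ blocks to its root. Each addition reduces the number of blocks, so the last outcome occurs in at most $(N-1)/k$ stages.

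In any other stage, a united group that remains active contains a cycle of arrows. It thus contains at least two previously active groups. The number of active groups, which never increases, is therefore at least halved. Hence Algorithm 1 has at most $N/k+\log_2N+1$ stages, each with at most $N|\mathcal S|$ queries.

At most $N-1$ sets are recorded, so Step 2 of Algorithm 2 makes fewer than $2N$ queries. The stated bounds follow from (4).

*2. The invariant.* Call a group *atypical* if all its objects are atypical. For a class $C$, call it a *$C$-group* if its root lies in $C$ and each of its other blocks either lies in $C$ or consists of atypical objects. The invariant is that every group is of one of these kinds. It holds initially. It implies that every group containing an object of $C$ is a $C$-group.

Whenever (5) is evaluated, we have $|A|<k$, so the maximum is over a nonempty family. By (1), in any group,

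$$e(i)\le\pi(i,X[A]). \tag{A.1}$$

Consider a $C$-group with $X[A]\subseteq C$. Let $Z$ be the set of numbers of its atypical blocks. Then $|Z|\le a$ and $Z\cap A=\varnothing$. Some $S\in\mathcal S$ contains $A$ and avoids $Z$, and for this set $X[S]\subseteq C$. By (2),

$$e(i)\ge u^*\quad\text{for all } i\notin C. \tag{A.2}$$

Suppose that $X[A]\ne C$ and $u\ge u^*$. By (3) and (A.1), some $i\in C\setminus X[A]$ has $e(i)<u^*$. The chosen object therefore lies in $C$, and the group is not closed. Either a block contained in $C$ is added, or an arrow is drawn to another $C$-group.

Now suppose that, for every class $C$, all arrows from $C$-groups lead to $C$-groups. In a connected component, the arrows lead from every group to the group chosen in Step 3. If the component contains a $C$-group, the chosen group is then a $C$-group, and every group in the component is a $C$-group or atypical. Their union is a $C$-group. Otherwise the union is atypical. In both cases Step 3 preserves the invariant.

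*3. The first run.* Suppose that no singleton and no recorded set is a class. Then part 2 applies at every operation, so the invariant persists and no $C$-group is ever closed. This is impossible: a class exists, its objects lie in $C$-groups, and the algorithm ends with every group closed. Thus a class is queried in Step 2 of Algorithm 2, and the value found there is $u^*$.

*4. The second run.* Here $u=u^*$. Once $X[A]=C$ in a $C$-group, (A.2) closes the group at its next operation. Together with part 2, this shows that the invariant persists and that a $C$-group is closed only with root $C$.

An atypical group is never closed. Indeed, $X[A]\ne W$ in such a group. If $e(i)\ge u^*$ for all $i\notin X[A]$, then (A.1) would make $X[A]$ a core containing no class.

At termination every group is closed, so every root is a class. Every class is a root, because its objects lie in a $C$-group. ■

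**Proof of Theorem 2.** We use the method of disclosing the hidden data round by round, as in [6–8]. A *schedule with step $\kappa\ge1$* is a sequence of pairs of integers $(g_t,j_t)$, $t=1,\dots,r$, satisfying

$$1\le g_1\le\dots\le g_r\le G,\qquad 0\le j_t\le s_{g_t},\qquad j_{t+1}\ge j_t+\kappa,\qquad j_r+\kappa\le n.$$

In particular, $r\le N$. Put

$$m_t=N-j_t-(g_t-1)b,\qquad \rho_t=\frac{s_{g_t}-j_t}{m_t}.$$

**LEMMA.** Suppose that

$$(1-\rho_t)^b\le e^{-\lambda}\quad\text{and}\quad\rho_t^{\kappa}\le e^{-\lambda}\qquad(t=1,\dots,r). \tag{A.3}$$

Then an algorithm with $r$ rounds and at most $Q$ queries per round gives the same output on $\pi$ and $\pi'$ with probability at least $3/4$, when the same random bits are used in both runs. This remains true if the empty set may be queried and is answered by (6).

**Proof of Lemma.** Fix the random bits. We run the algorithm with simulated answers. In round $t$, write $g=g_t$ and $j=j_t$, and answer a query $H$ as follows.

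- If $|H|\ge s_g$, or if $H$ is masked through one of $Z_1,\dots,Z_{g-1}$, return zero at every $i\notin H$.
- Otherwise return zero at the first of $x_1,\dots,x_{j+\kappa}$ missing from $H$, if there is one, and one at all other $i\notin H$.

Call $H$ *revealing* if one of the following holds:

(i) $|H|\ge s_g$ and $H$ avoids $Z_1\cup\dots\cup Z_g$;

(ii) $|H|<s_g$ and $H\supseteq\{x_1,\dots,x_{j+\kappa}\}$.

For a nonrevealing query, the simulated answer is correct for both $\pi$ and $\pi'$. Indeed, if $|H|\ge s_g$, then $H$ meets some $Z_{g'}$ with $g'\le g$ and is masked. If $|H|<s_g$, then $H\ne C$, it cannot be masked through any $Z_{g'}$ with $g'\ge g$, and its first missing chain object occurs among $x_1,\dots,x_{j+\kappa}$.

The simulated answers before round $t$ depend only on $x_1,\dots,x_j$ and $Z_1,\dots,Z_{g-1}$. Condition on these data. The queries of round $t$ are now fixed, while the set $U$ of the remaining $m_t$ objects is arranged uniformly at random. For a query $H$, let $h=|H\cap U|$.

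Event (i) is possible only if $H$ avoids $Z_1,\dots,Z_{g-1}$ and $|H|\ge s_g$. Then $h\ge s_g-j$, and the probability that $H$ also avoids $Z_g$ is at most

$$(1-h/m_t)^b\le(1-\rho_t)^b.$$

Event (ii) is possible only if $H$ contains $x_1,\dots,x_j$ and $|H|<s_g$. Then $h<s_g-j$, and the probability that $H$ also contains the next $\kappa$ chain objects is at most

$$(h/m_t)^\kappa\le\rho_t^\kappa.$$

The size of $H$ determines which of the two events can occur. Hence the simulated run contains a revealing query with probability at most $rQe^{-\lambda}\le1/4$. If it contains none, both actual runs coincide with it. ■

The correct outputs for $\pi$ and $\pi'$ differ. Under (A.3), the two success probabilities, averaged over the arrangement, therefore sum to at most $5/4<4/3$. Consequently $R(N,a,Q)>r$ whenever $Gb\le a$. It remains to choose schedules.

*1. The case $a\le32\lambda$.* Put $y=\lfloor (N/2)e^{-\lambda/a}\rfloor$. If $y<a$, the right side of (7) is less than $2a/(64\lambda)\le1$, and there is nothing to prove. Otherwise take

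$$G=1,\qquad b=a,\qquad s_1=N-y,\qquad \kappa=\lceil\lambda N/y\rceil.$$

Let $r=\lfloor N/(2\kappa)\rfloor$, $g_t=1$, and $j_t=(t-1)\kappa$. This is a schedule, since $r\kappa\le N/2\le s_1\le n$.

We have $N/2\le m_t\le N$ and $1-\rho_t=y/m_t$. Thus

$$(1-\rho_t)^b\le(2y/N)^a\le e^{-\lambda},\qquad \rho_t^\kappa\le e^{-y\kappa/N}\le e^{-\lambda}.$$

Since $y\ge(N/4)e^{-\lambda/a}$, we obtain $\kappa\le2\lambda N/y\le8\lambda e^{\lambda/a}$. Therefore

$$R\ge r+1>\frac{N}{2\kappa}\ge\frac{Ne^{-\lambda/a}}{16\lambda}.$$

*2. The case $a\ge32\lambda$.* Put $a'=\min(a,\lfloor N/4\rfloor)$. If $a'<32\lambda$, then $N<128\lambda+4<130\lambda$. The right side of (8) is then less than $130\ln(130)/640<1$. Otherwise take

$$G=\left\lfloor\sqrt{\frac{a'}{32\lambda}}\right\rfloor,\qquad b=\left\lfloor\frac{a'}{G}\right\rfloor,\qquad \ell=\left\lfloor\frac{N}{8G}\right\rfloor,\qquad s_g=2g\ell,\qquad \kappa=\left\lceil\frac{\lambda}{\ln(2G)}\right\rceil.$$

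From $N\ge4a'\ge128G^2\lambda$ and $\lambda\ge\ln(2G)$, we get

$$b\ge16G\lambda,\qquad \ell\ge\frac{N}{16G}\ge8\lambda,\qquad \kappa\le\frac{2\lambda}{\ln(2G)}\le3\lambda\le\ell.$$

Also $s_G\le N/4$ and $Gb\le N/4$.

For each $g=1,\dots,G$ in turn, schedule the rounds

$$\bigl(g,\ 2(g-1)\ell+\tau\kappa\bigr),\qquad 0\le\tau<\lfloor\ell/\kappa\rfloor.$$

In every round, $\ell\le s_{g_t}-j_t\le2\ell$ and $N/2\le m_t\le N$. It follows that

$$\frac1{16G}\le\rho_t\le\frac1{2G}.$$

Hence $(1-\rho_t)^b\le e^{-b/(16G)}\le e^{-\lambda}$ and $\rho_t^\kappa\le(2G)^{-\kappa}\le e^{-\lambda}$, which is (A.3). The number of rounds is

$$r=G\lfloor\ell/\kappa\rfloor\ge\frac{N}{32\kappa}\ge\frac{N\ln(2G)}{64\lambda}.$$

Finally, $a\le8a'$, so $a/\lambda\le256(G+1)^2\le(2G)^{10}$. This proves (8). ■

**Proof of Corollary 1.** Take $a=N-1$ in part 2 of the preceding proof. For polynomial $Q$ and large $N$, the schedule has $\Omega(N)$ rounds, so it suffices to show that each task distinguishes $\pi$ from $\pi'$.

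The two systems differ in completeness and in $u^*$. Given a core, one more round determines $u^*$. This proves a) and b).

For c), put $\sigma(i,H)=\pi(i,W\setminus H)$ for $i\in H$. This function is nondecreasing in $H$. The optimum is $1$ for $\pi$ and $0$ for $\pi'$, and it can be read from a maximizer in one round.

For d), put $f(H)=H\cup\{i\notin H:\pi(i,H)=0\}$. This map is monotone, and a query to it is equivalent to a query to $\pi$. Its least fixed point is $C$ for $\pi$ and $W$ for $\pi'$. ■

**Proof of Theorem 3.** The upper bound is Theorem 1 with $k=k(a,Q^{1/2})\ge1$, since $3N^3Q^{1/2}\le Q$.

For $a=0$, the lower bound follows from $R\ge1$. For $a\ge1$, we find an integer $\kappa$ such that

$$R\ge\frac{N}{640\kappa},\qquad \binom{\kappa+a}{a}\le e^{35\lambda}.$$

If $a\le32\lambda$, put $x=\lambda/a$ and $\kappa=\lceil\lambda e^x\rceil$. The first inequality follows from (7). Since $1+\kappa/a\le1+2xe^x\le e^{3x}$,

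$$\binom{\kappa+a}{a}\le\bigl(e(1+\kappa/a)\bigr)^a\le e^{a+3\lambda}\le e^{35\lambda}.$$

If $a\ge32\lambda$, put $L=\ln(a/\lambda)$ and $\kappa=\lceil\lambda/L\rceil$. The first inequality follows from (8). Here $\ln32\le L\le\lambda$, so $\kappa\le2\lambda/L\le a$ and $2eL\le e^L$. Therefore

$$\binom{\kappa+a}{\kappa}\le(2ea/\kappa)^\kappa\le(2eLe^L)^\kappa\le e^{2L\kappa}\le e^{4\lambda}.$$

Now $e^\lambda=4NQ\le Q^{1.3}$, so $k(a,Q^{46})\ge\min(N,\kappa)$. Together with $R\ge1$, this proves (9). ■

**Proof of Corollary 2.** Here $\lambda=\ln(4N^{d+1})$.

In a), the lower bound is (7). For the upper bound, use $\binom{k+a}{a}\le(k+1)^a$ and apply Theorem 1 with

$$k=\min\left(N,\ \left\lfloor(N^{d-3}/3)^{1/a}\right\rfloor-1\right).$$

In b), put $L=\log_2(2a/\log_2N)$, so that $1\le L\le\log_2N$ for $N\ge4$. If $a\le32\lambda$, both $L$ and $\lambda/a$ are bounded, and (7) gives the lower bound. Otherwise $\ln(a/\lambda)=\Theta(L)$, and (8) gives it.

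For the upper bound, take $k=\lfloor(\log_2N)/L\rfloor$. Then $k\le a$ and $k\ge(\log_2N)/(2L)$, whence

$$\binom{k+a}{k}\le(2ea/k)^k\le(2eL\,2^L)^k\le2^{5Lk}\le N^5.$$

Theorem 1 applies because $3N^8\le Q$. Part c) follows from b). ■

**Proof of Theorem 4.**

*1. The upper bound.* For $a=0$, the single set $\{1,\dots,N\}$ forms an $(N,0)$-separating family. Run Algorithm 2 with this family and $k=N$. No root can gain $N$ blocks, so every stage at least halves the number of active groups. Each run of Algorithm 1 thus has at most $\log_2N+1$ stages and fewer than $2N$ queries. Step 2 of Algorithm 2 adds one round and fewer than $2N$ queries.

*2. The lower bound.* Let $h=\lfloor\log_B(N/2)\rfloor$, and assume $h\ge1$. Fix a set $W_0$ of $2B^h$ objects, and let $P_0$ be its partition into singletons. Obtain $P_{g+1}$ from $P_g$ by uniting its cells $B$ at a time, uniformly at random. The partition $P_h$ has two cells.

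For $0\le g<h$, say that *rule $g$ attracts* $i\in W_0\setminus H$ if $H$ contains a cell of $P_g$ lying in the same cell of $P_{g+1}$ as $i$. For $i\notin H$, put $\pi(i,H)=0$ if some rule attracts $i$, and $\pi(i,H)=1$ otherwise. This function satisfies (1).

The two cells of $P_h$ and the singletons outside $W_0$ have $F=1$. A core containing an object of $W_0$ contains, by induction on $g$, the cell of that object in every $P_g$. Hence the listed sets are exactly the classes, and the classification is complete.

Fix the random bits of an algorithm with $h-1$ rounds. In round $t$, simulate the answers using only rules $0,\dots,t-1$. These answers depend only on $P_0,\dots,P_t$. The queries of round $t$ therefore depend only on $P_0,\dots,P_{t-1}$.

Suppose that the simulated answer to $H$ is wrong at an object $i$. Some rule $g\ge t$ attracts $i$, so $H$ contains a cell $D$ of $P_t$. Rule $t-1$ does not attract $i$, so none of the $B$ cells of $P_{t-1}$ forming the cell $D'\in P_t$ of $i$ is contained in $H$. In particular, $D\ne D'$.

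Condition on $P_0,\dots,P_{t-1}$, and number the cells of $P_t$ at random. For each ordered pair of distinct numbers, condition also on the union of the two cells. Its division into those two cells is uniform over $\binom{2B}{B}\ge2^B$ possibilities, and at most one division has the property just described. The simulated answer is thus wrong with probability at most $N^22^{-B}\le1/(4NQ)$. All simulated answers are correct with probability at least $3/4$.

The output of the simulated run depends only on $P_0,\dots,P_{h-1}$. Given these partitions, $P_h$ is uniform over $\frac12\binom{2B}{B}$ possibilities, and this number exceeds $100$ because $B\ge5$. The algorithm succeeds with probability at most $1/4+1/100<2/3$. Hence $R(N,0,Q)\ge h$. ■

## LITERATURE CITED

1. Yu. M. Zaks and I. B. Muchnik, "Incomplete classifications of a finite set of objects using monotone systems," *Avtomat. Telemekh.*, No. 4, 155–164 (1989).
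2. J. E. Mullat, "Extremal subsystems of monotone systems. I," *Avtomat. Telemekh.*, No. 5, 130–139 (1976).
3. Y. Kempner, B. Mirkin, and I. Muchnik, "Monotone linkage clustering and quasi-concave set functions," *Appl. Math. Lett.*, 10, No. 4, 19–24 (1997).
4. D. Eppstein, "Decremental greedy polygons and polyhedra without sharp angles," arXiv:2507.04538 (2025).
5. P. Vepakomma, Y. Kempner, and R. Raskar, "Parallel quasi-concave set optimization: A new frontier that scales without needing submodularity," arXiv:2108.08758 (2021).
6. R. M. Karp, E. Upfal, and A. Wigderson, "The complexity of parallel search," *J. Comput. System Sci.*, 36, 225–253 (1988).
7. D. Chakrabarty, Y. Chen, and S. Khanna, "A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection," arXiv:2111.07474 (2021).
8. D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford, "Improved lower bounds for submodular function minimization," *Proc. 63rd IEEE Symp. on Foundations of Computer Science* (2022).
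9. R. Anderson and E. W. Mayr, "A P-complete problem and approximations to it," Technical report, Stanford University (1984).
10. S. Brânzei, R. Phillips, and N. Recker, "The randomized query complexity of finding a Tarski fixed point on the Boolean hypercube," arXiv preprint (2024).
11. D. R. Stinson, R. Wei, and L. Zhu, "Some new bounds for cover-free families," *J. Combin. Theory Ser. A*, 90, 224–234 (2000).
12. H. Abasi, N. H. Bshouty, and H. Mazzawi, "Non-adaptive learning of a hidden hypergraph," *Theoret. Comput. Sci.*, 716, 15–27 (2018).
13. O. Borůvka, "O jistém problému minimálním," *Práce Moravské Přírodovědecké Společnosti*, 3, 37–58 (1926).
14. X. Allamigeon, "On the complexity of strongly connected components in directed hypergraphs," *Algorithmica*, 69, 335–369 (2014).
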